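# Helly Numbers for Lower Slopes of Continuous Vector-Valued Functions on Proper Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower slope of a vector-valued function measures how fast all its components can be decreased at once. We ask on which metric spaces $X$ a lower bound for this slope on an open set can be verified, for every continuous function, on subsystems of bounded size. The least such size is the Helly number $h(X)$. Let $w(X)$ be the supremum of the numbers of disjoint open sets having uncountably many common boundary points that are accessible from each set by rectifiable paths. For proper geodesic spaces, we prove that $h(X)$ is finite if and only if $w(X)$ is finite, and that $w(X)-2\le h(X)\le w(X)$ whenever $w(X)\ge4$. Both bounds are attained for every finite value $w(X)\ge5$. An error bound criterion for continuous functions with values in ordered normed spaces follows.

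*Mathematics Subject Classification.* 49J52, 49J53, 52A35, 54E45.

*Key words.* Variational analysis, error bounds, lower slope, Helly number, lakes of Wada.

## 1. Introduction

Slopes provide error bound criteria in spaces without linear structure; see Azé and Corvellec [2] for real-valued functions. Bednarczuk and Kruger [3] introduced the *lower slope* of a vector-valued function on a metric space and used it in sufficient conditions for error bounds. Ha [7] obtained formulas and estimates for vector slopes in the convex, strictly differentiable and linear cases.

To bound the lower slope from below, one has to decrease all the components simultaneously. For differentiable or convex functions on $\mathbb R^n$, the theorems of Helly and Carathéodory allow one to examine only $n+1$ components at a time. Reductions of this kind were studied by Ehrgott and Nickel [5] under generalized convexity, and by Gebken, Peitz and Dellnitz [6] under smoothness. The lower slope, however, makes sense for any function on any metric space. On which spaces does such a reduction hold when the function is only continuous? We are not aware of a published answer.

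We answer the question for proper geodesic spaces. The *Helly number* $h(X)$, the number of components that have to be examined together, is compared with a number $w(X)$ whose definition involves no functions. We call it the *Wada number*, after the lakes of Wada [11]. It counts the disjoint open sets that can share uncountably many boundary points accessible by rectifiable paths. We prove that
$$w(X)-2\le h(X)\le\max\{w(X),4\},$$
and that both bounds are attained for each finite $w(X)\ge5$. The upper bound needs only local compactness.

Several tools are adapted from earlier work. The descent paths are a vector version of the curves studied by Drusvyatskiy, Ioffe and Lewis [4]. The use of uncountability is in the spirit of Moore's triod theorem [9]. The function behind the lower bound has components that increase only on a Cantor set along certain paths, as in Whitney's example [10], and it is extended with the help of McShane's formula [8].

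Section 2 contains the definitions and the construction of descent paths. The upper estimates are proved in Section 3. Section 4 is devoted to the lower estimate and to sharpness. The resulting criteria are collected in Section 5.

Throughout, $X$ is a metric space and $Y$ is a normed space with closed unit ball $\mathbb B$. The space $X$ is *proper* if its closed balls are compact, and *geodesic* if any two points are joined by a path whose length equals their distance. An arc is an injective path or its image. We equip $\mathbb R^m$ with the maximum norm, denote its standard basis by $e_1,\dots,e_m$, and put $\mathbf e=(1,\dots,1)$. Both $\le$ and $<$ between vectors are understood in every coordinate.

## 2. Definitions

Let $C\ne Y$ be a closed convex cone with nonempty interior, and let $\mathring C=\{y\in\operatorname{int}C\mid d(y,\operatorname{bd}C)=1\}$. The lower slope [3] of $f:X\to Y$ at $x$ is
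$${}^-|\nabla f|(x)=\limsup_{u\to x}\ \sup\Big\{r\ge0\ \Big|\ \frac{f(x)-f(u)}{d(u,x)}\in C+r\mathring C\Big\},$$
where $\sup\emptyset=0$. The slope at an isolated point is $0$.

Fix a set $\Lambda$ of linear functionals of norm one such that $C=\{y\mid\lambda(y)\ge0\ \forall\lambda\in\Lambda\}$. For $y\in C$ we have $d(y,\operatorname{bd}C)=\inf_{\lambda\in\Lambda}\lambda(y)$. Hence, for $r>0$,
$$y\in C+r\mathring C\iff y+r\mathbb B\subset C\iff\inf_{\lambda\in\Lambda}\lambda(y)\ge r,\tag{1}$$
and
$${}^-|\nabla f|(x)=\limsup_{u\to x}\ \inf_{\lambda\in\Lambda}\frac{(\lambda(f(x)-f(u)))^+}{d(u,x)}.\tag{2}$$

When $Y=\mathbb R^m$, we take $C=\mathbb R^m_+$ and the coordinate functionals, unless stated otherwise. We write $f_I=(f_i)_{i\in I}$ for nonempty $I\subset\{1,\dots,m\}$.

The *Helly number* $h(X)$ is the least $k\ge1$ such that
$$\inf_{x\in U}{}^-|\nabla f|(x)=\min_{1\le|I|\le k}\ \inf_{x\in U}{}^-|\nabla f_I|(x)\tag{3}$$
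for every $m$, every open $U\subset X$ and every continuous $f:U\to\mathbb R^m$. If there is no such $k$, then $h(X)=\infty$. The inequality $\le$ in (3) always holds. The next example explains why open sets are used instead of single points.

**Example 2.1.** Let $m\ge2$. Let $E_i\subset\mathbb R$ be the union of the sets $\{2^{-n-1}\le|u|\le2^{-n}\}$ over the integers $n\equiv i\pmod m$, and put $f_i(u)=-d(u,E_i)$. Then $f(0)=0$ and some component vanishes at every point, so ${}^-|\nabla f|(0)=0$. At the midpoints of the intervals forming $E_i$, all the other components are at most $-|u|/3$. Thus ${}^-|\nabla f_I|(0)\ge1/3$ for every proper subsystem.

We call a point $z$ *accessible* from an open set $V$ if $z\notin V$ and there is a rectifiable path $\gamma:[0,1]\to X$ with $\gamma(0)=z$ and $\gamma((0,1])\subset V$. The *Wada number* $w(X)$ is the supremum of those $t\ge1$ for which there are pairwise disjoint open sets $V_1,\dots,V_t$ and uncountably many points accessible from all of them. If there is no such $t$, then $w(X)=0$.

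**Proposition 2.2.**

(i) *If $X$ is homeomorphic to a countable locally finite graph, then $w(X)=0$.*

(ii) *If $A\subset X$, then $w(A)\le\max\{w(X),1\}$.*

(iii) *If $X$ is homeomorphic to a subset of a second countable surface, then $w(X)\le2$.*

(iv) *If $n\ge3$, then $w(\mathbb R^n)=\infty$.*

*Proof.* (i) A point accessible from $V$ is a vertex or an endpoint of a component of the intersection of $V$ with an edge. There are countably many such points.

(ii) Disjoint relatively open sets $V_1,\dots,V_t\subset A$, $t\ge2$, are contained in the disjoint open sets
$$\{u\in X\mid d(u,V_a)<d(u,V_b)\ \forall b\ne a\}.$$
These contain no common boundary point of $V_1,\dots,V_t$.

(iii) Suppose $w(X)\ge3$. Uncountably many common accessible points lie in one chart, so we may work in the plane. Enlarge the three sets as in (ii). Each enlarged set has countably many components. Hence there are three disjoint plane domains and three points reached by paths from each of them. Joining these points by a tripod in each domain embeds $K_{3,3}$ in the plane, which is impossible.

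(iv) Take the products of $\mathbb R^{n-2}$ with any finite number of disjoint open plane sectors having a common vertex. ■

**Proposition 2.3.** *Let $\Omega\subset X$ be open with compact closure, let $f:\operatorname{cl}\Omega\to Y$ be continuous, and let ${}^-|\nabla f|>\sigma>0$ on $\Omega$. For every $x\in\Omega$ there is a $1$-Lipschitz path $\gamma:[0,T]\to\operatorname{cl}\Omega$ such that $\gamma(0)=x$, $\gamma([0,T))\subset\Omega$, $\gamma(T)\notin\Omega$, and*
$$\tau\mapsto\lambda(f(\gamma(\tau)))+\sigma\tau\quad\text{is nonincreasing for all }\lambda\in\Lambda.\tag{4}$$

*Proof.* For small $\delta>0$, the compact set $K=\{u\mid d(u,X\setminus\Omega)\ge\delta\}$ contains $x$. Each $u\in K$ admits a point $u'$ with
$$0<d(u,u')<\delta,\qquad\inf_{\lambda\in\Lambda}\lambda(f(u)-f(u'))>\sigma d(u,u').$$
The same $u'$ serves all points near $u$. By compactness, the lengths of these steps can be kept above a positive constant. Since $f$ is bounded, finitely many steps lead from $x$ out of $K$. Their total length $T_\delta$ is at most $\sigma^{-1}\operatorname{diam}f(\operatorname{cl}\Omega)$.

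Let $\gamma_\delta(\tau)$ be the last point of this chain reached within total length $\tau$. For $0\le\tau\le\tau'\le T_\delta$ and $\lambda\in\Lambda$,
$$d(\gamma_\delta(\tau),\gamma_\delta(\tau'))\le\tau'-\tau+\delta,\qquad\lambda\big(f(\gamma_\delta(\tau))-f(\gamma_\delta(\tau'))\big)\ge\sigma(\tau'-\tau-\delta).$$
By the Arzelà–Ascoli argument, along some sequence $\delta\downarrow0$ the numbers $T_\delta$ converge and the maps $\gamma_\delta$ converge uniformly. The limit is $1$-Lipschitz, satisfies (4) and ends outside $\Omega$. Stop it when it first leaves $\Omega$. ■

## 3. Upper estimates

In this section $X$ is locally compact. We show that a failure of (3) produces disjoint open sets with many common accessible points.

**3.1. Obstructions.** Let $m\ge2$. An *$m$-obstruction* consists of an open ball $B$ with centre $x_0$ and compact closure, a continuous function $g:\operatorname{cl}B\to\mathbb R^m$ and a number $\sigma>0$ such that

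(a) $g(x_0)=0$ and $\max_lg_l(x)>0$ for $x\ne x_0$;

(b) ${}^-|\nabla g_I|>\sigma$ on $B$ for every proper subsystem $g_I$.

By Proposition 2.3, for each $i$ and each point of $B$ there is a $1$-Lipschitz path from that point to $\operatorname{bd}B$ along which all $g_l$, $l\ne i$, strictly decrease. We call it an *$i$-path*.

**Proposition 3.1.** *If $h(X)>k\ge1$, then there is an $m$-obstruction with $m>k$.*

*Proof.* Take $f$ and $U$ violating (3), and a number $\beta$ strictly between its two sides. Pass to a minimal subsystem whose lower slope has infimum less than $\beta$ on $U$, and call it $f$ again. It has $m>k$ components. Choose $x_0\in U$ and $\rho$ with ${}^-|\nabla f|(x_0)<\rho<\beta$, and put
$$g=f-f(x_0)+\rho\,d(\cdot,x_0)\,\mathbf e.$$
Then (a) holds on a sufficiently small ball, and (b) holds for any positive $\sigma<\beta-\rho$. ■

Given an obstruction, define
$$H(y)=\max_{x\in\operatorname{cl}B}\ \min_l\,(y_l-g_l(x)),\qquad y\in\mathbb R^m.$$
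This function is continuous and nondecreasing, $H(0)=0$, and $H(y+\tau\mathbf e)=H(y)+\tau$. Moreover,
$$H(y)\le0\iff\text{no }x\in\operatorname{cl}B\text{ satisfies }g(x)<y.\tag{5}$$
For $y=0$ the only maximizer is $x_0$. By compactness, there is an open cube $W$ centred at $0$ such that all maximizers lie in $B$ when $y\in W$. Put $\Sigma=\{y\in W\mid H(y)=0\}$.

**Proposition 3.2.**

(i) *For every $y\in\Sigma$ there is a point $z_y\in B$ with $g(z_y)=y$.*

(ii) *On $W$, the function $H$ is strictly increasing in each coordinate.*

*Proof.* Let $x$ be a maximizer for $y\in W$. If $y_i-g_i(x)>H(y)$ for some $i$, then a short move along an $i$-path makes all the differences $y_l-g_l$ larger than $H(y)$. This is impossible, so
$$g(x)=y-H(y)\mathbf e.\tag{6}$$
This proves (i). If $y\le y'$ in $W$ and $H(y)=H(y')$, then a maximizer for $y$ is also one for $y'$. Now (6) gives $y=y'$, which proves (ii). ■

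**3.2. Disjoint open sets.** For $y\in\Sigma$, put
$$O_i(y)=\{x\in B\mid g_l(x)<y_l\text{ for all }l\ne i\}.$$
An $i$-path shows that $z_y$ is accessible from $O_i(y)$.

For $y,y'\in\Sigma$ and $i\ne j$, let $[y,y']_{ij}$ be the vector whose $i$th coordinate is $y'_i$, whose $j$th coordinate is $y_j$, and whose other coordinates are $\min\{y_l,y'_l\}$. Every $x\in O_i(y)\cap O_j(y')$ satisfies $g(x)<[y,y']_{ij}$. By (5),
$$H([y,y']_{ij})\le0\quad\Longrightarrow\quad O_i(y)\cap O_j(y')=\emptyset.\tag{7}$$

Call $y,y'\in\Sigma$ *compatible* if $H([y,y']_{ij})<0$ for all $i\ne j$. This relation is symmetric and open, and compatible points are distinct.

**Proposition 3.3.** *If $m\ge5$, then every nonempty relatively open subset of $\Sigma$ contains two compatible points.*

*Proof.* Let $\bar y\in\Sigma$, and let $\delta>0$ satisfy $\bar y+\delta\mathbb B\subset W$. We find a compatible pair in this ball. By Proposition 3.2 (ii), the point $b=\bar y-\eta\mathbf e$ with a sufficiently small $\eta\in(0,\delta)$ satisfies $H(b)<0<H(b+\delta e_l)$ for all $l$. Choose $\alpha_l\in(0,\delta)$ with $H(b+\alpha_le_l)=0$.

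For $i\ne j$, continuity and strict monotonicity show that the equation
$$H(b+\xi_ie_i+\xi_je_j)=0$$
defines a decreasing homeomorphism $\varphi_{ij}:[0,\alpha_i]\to[0,\alpha_j]$, $\xi_i\mapsto\xi_j$. The decreasing homeomorphism $\varphi_{31}\circ\varphi_{23}\circ\varphi_{12}$ has a fixed point $\xi_1\in(0,\alpha_1)$. Put
$$\xi_2=\varphi_{12}(\xi_1),\qquad\xi_3=\varphi_{23}(\xi_2),\qquad\xi_4=\min_{i\le3}\varphi_{i4}(\xi_i).$$
After renumbering the first three coordinates, the minimum is attained at $i=3$. Put $\xi_5=\min_{i\le2}\varphi_{i5}(\xi_i)$. All five numbers are positive.

Write $H_S=H(b+\sum_{l\in S}\xi_le_l)$. Then
$$H_{\{1,2\}}=H_{\{3,4\}}=0,\qquad H_{\{i,j\}}\le0\quad(i\in\{1,2\},\ j\in\{3,4,5\}).$$
In particular $H_{\{3,4,5\}}>0$. Multiply $\xi_3,\xi_4,\xi_5$ by a common factor in $(0,1)$ so that $H_{\{3,4,5\}}=0$. The six inequalities above become strict. The points
$$y=b+\xi_3e_3+\xi_4e_4+\xi_5e_5,\qquad y'=b+\xi_1e_1+\xi_2e_2$$
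belong to $\Sigma\cap(\bar y+\delta\mathbb B)$. Each vector $[y,y']_{i'j'}$ is at most $b+\xi_ie_i+\xi_je_j$ for some $i\in\{1,2\}$ and $j\in\{3,4,5\}$. Hence $y$ and $y'$ are compatible. ■

**Theorem 3.4.** *If $X$ is locally compact, then*
$$h(X)\le\max\{w(X)+1,2\}\qquad\text{and}\qquad h(X)\le\max\{w(X),4\}.$$

*Proof.* By Proposition 3.1, it suffices to show that an $m$-obstruction forces $w(X)\ge m-1$ when $m\ge3$, and $w(X)\ge m$ when $m\ge5$.

Suppose that $2\le t\le m$, that $E\subset\Sigma$ is uncountable, and that
$$O_i(y)\cap O_j(y')=\emptyset\quad\text{for all }y,y'\in E\text{ and distinct }i,j\le t.\tag{8}$$
Then the open sets $V_i=\bigcup_{y\in E}O_i(y)$, $i\le t$, are disjoint. The points $z_y$, $y\in E$, are distinct. They lie in the closure of every $V_i$, and therefore in none of these sets. Thus they are accessible from all of them, and $w(X)\ge t$.

Let $m\ge3$, and take $E=\{y\in\Sigma\mid y_1=\dots=y_{m-1}\}$. This set is uncountable, since it contains $\tau e_m-H(\tau e_m)\mathbf e$ for all small $\tau$. If $y,y'\in E$, $y_1\le y'_1$ and $i,j\le m-1$ are distinct, then $[y,y']_{ij}\le y'$. By (7), condition (8) holds with $t=m-1$.

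Let $m\ge5$. The set $\Sigma$ is locally compact. By Proposition 3.3, each of its nonempty relatively open subsets contains two compact sets with nonempty relative interiors, such that every point of one is compatible with every point of the other. Repeat this inside each of the two sets, and continue indefinitely. Choosing a point in the intersection along each branch gives an uncountable set $E$ of pairwise compatible points. Since also $[y,y]_{ij}=y$, implication (7) gives (8) with $t=m$. ■

## 4. Lower estimate and sharpness

We first show that a space with a large Wada number contains a standard system of trees. We then construct a function violating (3) on that system.

**4.1. Trees with common ends.** Let $t\ge2$. Take $t$ binary trees with vertices $v_{s,a}$, where $a\in\{1,\dots,t\}$ and $s$ is a finite binary word of length $|s|\ge0$. The edges joining $v_{s,a}$ to $v_{s0,a}$ and $v_{s1,a}$ have *level* $j=|s|$ and length $12^{-j-3}/t$. Complete each tree by adding its *ends*, which correspond to infinite binary words. Then identify corresponding ends of the $t$ trees. With its length metric, the resulting space $D_t$ is compact and geodesic.

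The *cell* of $s$ consists of the subtrees rooted at the points of $N_s=\{v_{s,1},\dots,v_{s,t}\}$, together with their ends. Its level is $|s|$. The cells containing a given end form a neighbourhood base at that end.

**Proposition 4.1.** *Let $X$ be proper and geodesic, let $w(X)\ge t\ge2$, and let $r_j>0$, $r_j\to0$. There is a topological embedding $D_t\to X$ under which edges of level $j$ have length at most $r_j$, and cells of level $j$ have diameter at most $r_j$.*

*Proof.* Let $Z$ be an uncountable set of points accessible from disjoint open sets $V_1,\dots,V_t$, and fix the access paths. The components of each $V_a$ are open and countable in number. Shrinking $Z$, we may assume that every $V_a$ is connected.

Let $d_a$ be the length metric of $V_a$. It is finite and agrees locally with $d$, so the completion of $(V_a,d_a)$ is separable. The access path of each $z\in Z$ determines a point of this completion, which we identify with $z$. This extends $d_a$ to a metric on $V_a\cup Z$ with $d_a\ge d$. The space $(Z,\max_ad_a)$ is separable and uncountable. After removing countably many points, we may assume that it has no isolated points.

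Arcs in $V_a\cup Z$ will be taken with respect to $d_a$. They are also arcs in $X$, of no greater length. Recall that a rectifiable path with distinct endpoints contains an arc of no greater length with the same endpoints.

*Splitting.* Let $z\in Z$ and $\rho>0$, and let $A_a\subset V_a\cup\{z\}$ be rectifiable arcs ending at $z$. We claim that there are $z'\in Z\setminus\{z\}$, interior points $v_a$ of $A_a$, and arcs $A'_a\subset V_a\cup\{z'\}$ from $v_a$ to $z'$, such that

- $A'_a\cap A_a=\{v_a\}$;
- both $A'_a$ and the part of $A_a$ from $v_a$ to $z$ are shorter than $\rho$.

Choose $\rho'\in(0,\rho)$ so that, for each $a$, all points of $A_a$ within $d$-distance $2\rho'$ of $z$ lie on a proper terminal subarc shorter than $\rho$. Choose $z'\in Z\setminus\{z\}$ and $u_a\in A_a\setminus\{z\}$ with $d_a(z,z')<\rho'/3$ and $d_a(z,u_a)<\rho'/3$ for all $a$. Follow the access path of $z'$ for a short time, and then a nearly shortest path in $V_a$ to $u_a$. This gives a path shorter than $\rho'$. Stop it at its first point $v_a$ on $A_a$, and extract an arc. Since $v_a\in V_a$ and $d(v_a,z)<2\rho'$, the claim follows.

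*Recursion.* Start with any $z_\emptyset\in Z$ and arcs $A_{\emptyset,a}$ extracted from its access paths. Suppose that distinct points $z_s$ and arcs $A_{s,a}$ ending at them have been constructed for $|s|=j$. Choose pairwise disjoint closed balls $K_s\subset X$ with centres $z_s$ and radii $3\rho_s\le r_j/2$. We require that $K_s$ lie in the ball of the parent word when $j>0$. We also require that it miss all edges already constructed and all arcs $A_{s',a}$ with $|s'|=j$, $s'\ne s$.

Apply the splitting to $z_s$ and $A_{s,a}$ with $\rho=\rho_s$, and put
$$v_{s,a}=v_a,\qquad z_{s0}=z_s,\qquad z_{s1}=z',\qquad A_{s1,a}=A'_a.$$
Let $A_{s0,a}$ be the part of $A_{s,a}$ after $v_a$. The part before $v_a$ becomes the edge from the parent vertex, and is discarded when $s=\emptyset$. The arcs $A_{s0,a}$ and $A_{s1,a}$ lie in the interior of $K_s$, so the recursion can continue.

The $a$th tree is thus mapped injectively into $V_a$. Send each end to the common point of the corresponding balls $K_s$. These points are distinct. They are limits of points of $Z$, and so lie outside every $V_a$. The cell of $s$ is mapped into $K_s$. We have obtained a continuous injection of a compact space with the required bounds. ■

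**4.2. A function on the trees.** Let $m\ge2$. We define a closed subset $G_m$ of $D_{m+2}$. For a word $s$ of length $j$, let $i=i(j)\in\{1,\dots,m\}$ be congruent to $j+1$ modulo $m$.

Name the vertices in $N_s$ as $o_s,q_s,p_{s,1},\dots,p_{s,m}$. For $s=\emptyset$ do this arbitrarily. For the two children of $s$, do it so that the following pairs are edges, which we orient as shown:
$$\begin{aligned}&o_s\to o_{s0},\qquad p_{s0,i}\to q_s,\qquad p_{s0,l}\to p_{s,l}\quad(l\ne i),\\&q_s\to o_{s1},\qquad p_{s1,i}\to p_{s,i},\qquad p_{s1,l}\to p_{s,l}\quad(l\ne i).\end{aligned}\tag{9}$$
The two remaining edges join $p_{s,i}$ to $q_{s0}$ and $o_s$ to $q_{s1}$. Deleting their interiors for all $s$ gives $G_m$. Its cells are its intersections with the cells of $D_{m+2}$. Every vertex outside $P=\{p_{\emptyset,1},\dots,p_{\emptyset,m}\}$ has an outgoing edge.

Put $\varepsilon_j=6^{-j-1}$.

**Proposition 4.2.** *Give $G_m$ any metric inducing its topology in which edges of level $j$ have length at most $\varepsilon_{j+1}$ and cells of level $j$ have diameter at most $\varepsilon_{j+1}$. There is a continuous $f:G_m\to\mathbb R^m$ such that*

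(i) *${}^-|\nabla f_I|\ge1$ on $G_m\setminus P$ for every proper subsystem;*

(ii) *$\max_lf_l$ attains its minimum at a point $x^*\notin P$. In particular, ${}^-|\nabla f|(x^*)=0$.*

*Proof.* We follow the successive bisections of a cube in the directions $i(0),i(1),\dots$. Define side lengths by $\theta_{0,l}=1$ and, with $i=i(j)$,
$$\theta_{j+1,i}=\theta_{j,i}/2,\qquad\theta_{j+1,l}=\theta_{j,l}\quad(l\ne i).$$
Put $y_\emptyset=0$. For $|s|=j$, put
$$y_{s0}=y_s,\qquad y_{s1}=y_s+\theta_{j+1,i}e_i-4\varepsilon_{j+1}\mathbf e,$$
and
$$\begin{aligned}f(o_s)&=y_s+\varepsilon_j\mathbf e,\\f(q_s)&=y_s+\theta_{j+1,i}e_i-2\varepsilon_{j+1}\mathbf e,\\f(p_{s,l})&=y_s+\theta_{j,l}e_l-\varepsilon_j\mathbf e.\end{aligned}$$
On each edge let $f$ be affine in arc length. If $s'$ extends $s$, summing the increments gives
$$-\tfrac45\varepsilon_j\le(y_{s'}-y_s)_l\le\theta_{j,l}\qquad(l=1,\dots,m).\tag{10}$$
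Since $\theta_{j,l}\to0$, the vectors $y_s$ converge along each infinite word. Taking the limit as the value at the corresponding end makes $f$ continuous.

For the six types of edges in (9), the initial value of $f$ minus the final value is, respectively,
$$5\varepsilon_{j+1}\mathbf e,\quad\varepsilon_{j+1}\mathbf e,\quad5\varepsilon_{j+1}\mathbf e,\quad\varepsilon_{j+1}\mathbf e,\quad\varepsilon_{j+1}\mathbf e,\quad\varepsilon_{j+1}\mathbf e+\theta_{j+1,i}e_i.$$
Thus all components decrease at rate at least $1$ along every oriented edge. This proves (i) at all points other than ends.

Let $z$ be an end, and let $k\notin I$. If $z$ lies in the cell of $s$ and $|s|=j$, then (10) gives
$$f_l(z)-f_l(p_{s,k})\ge\varepsilon_j/5\ge d(z,p_{s,k})\qquad(l\ne k).$$
Since $p_{s,k}\to z$ as $j\to\infty$, assertion (i) holds at $z$ too.

Finally, $\max_lf_l$ equals $1/6$ at $o_\emptyset$ and $5/6$ on $P$. By compactness it has a minimizer $x^*\notin P$. No point $u$ satisfies $f(u)<f(x^*)$, so the lower slope at $x^*$ is zero. ■

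**Theorem 4.3.** *If $X$ is proper and geodesic, then $h(X)\ge w(X)-2$.*

*Proof.* Since $h(X)\ge1$, it suffices to show that $h(X)\ge m$ whenever $m\ge2$ and $w(X)\ge m+2$. By Proposition 4.1, $X$ contains a copy $A$ of $G_m$ to which Proposition 4.2 applies. Let $f$ be the resulting function. As $A$ is compact, $f$ has a continuous, concave, nondecreasing modulus of continuity $\mu$ with $\mu(0)=0$. Define
$$F_l(x)=\min_{a\in A}\big(f_l(a)+\mu(d(x,a))\big)+\mu(d(x,A))+d(x,A).$$
The function $F$ is continuous and equals $f$ on $A$.

Let $x\notin A$, let $r=d(x,A)$, and let $a_0\in A$ be a nearest point. Take $u$ on a geodesic from $x$ to $a_0$ with $d(x,u)=\tau\in(0,r)$, so that $d(u,A)=r-\tau$. Every $a\in A$ has $d(x,a)\ge r$. By concavity, the first term of $F_l$ increases between $x$ and $u$ by at most
$$\mu(r+\tau)-\mu(r)\le\mu(r)-\mu(r-\tau).$$
Hence $F_l(u)\le F_l(x)-\tau$ for every $l$. Together with Proposition 4.2 (i), this shows that every proper subsystem of $F$ has lower slope at least $1$ on $U=X\setminus P$.

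Subadditivity of $\mu$ gives $F(x)\ge f(a_0)$. Therefore $x^*$ minimizes $\max_lF_l$ on $X$, and ${}^-|\nabla F|(x^*)=0$. So (3) fails for every $k<m$. ■

**4.3. Sharpness.** The spaces $D_t$ and $G_m$ themselves show that the two estimates cannot be improved.

**Proposition 4.4.** *If $t\ge4$, then $w(D_t)=t$ and $h(D_t)=t-2$.*

*Proof.* Every end is accessible from each of the $t$ trees, so $w(D_t)\ge t$. By Theorem 4.3, it remains to prove $h(D_t)\le t-2$. Otherwise there is an $m$-obstruction $(B,g,\sigma)$ with $m\ge t-1\ge3$.

The union $\Gamma$ of the trees, without their ends, is open in $D_t$. Proposition 2.2 (i) and Theorem 3.4 give $h(\Gamma)\le2$. Hence ${}^-|\nabla g|\ge\sigma$ on $\Gamma\cap B$, and the centre $x_0$ of $B$ is an end. Choose a nonempty word $s_*$ whose cell contains $x_0$ and whose parent cell lies in $B$. Within the cell of $s_*$ the following statements hold.

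(A) Every vertex $v$ has a neighbour $v'$ in $\Gamma$ with $g(v')<g(v)$. This is Proposition 2.3, applied with rate $\sigma/2$ to the open star of $v$.

(B) If an $i$-path traverses an edge from $v$ to $v'$, then $g(v')<g(v)$. Indeed, the components $g_l$, $l\ne i$, strictly decrease along this edge. Apply Proposition 2.3 to $g$ on the open edge, starting at a point $u$. The resulting path must end at $v'$, so $g(v')\le g(u)-\frac\sigma2d(u,v')\mathbf e$. Now let $u\to v$.

Call a vertex $v_{s,a}$ in the cell of $s_*$ a *trap* if no $v\in N_s$ satisfies $g(v)<g(v_{s,a})$, while $g(v_{s',a})<g(v_{s,a})$ for a child $s'$ of $s$.

A trap exists. The function $\max_lg_l$ is positive on $N_{s_*}$ and tends to zero at $x_0$. For large $n$, its minimum over the vertices $v_{s,a}$ of the cell with $|s|\le n$ is therefore attained with $s\ne s_*$. By minimality and (A), the minimizing vertex is a trap.

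Let $v_{s,a}$ be a trap, with child word $s'$ as in the definition. For each $i$, an $i$-path from $v_{s',a}$ reaches $\operatorname{bd}B$. It must traverse an edge from some $v_{s',a_i}$ to $v_{s,a_i}$. Then
$$g_l(v_{s,a_i})<g_l(v_{s,a})\quad(l\ne i),\qquad g_i(v_{s,a_i})\ge g_i(v_{s,a}),\tag{11}$$
the second inequality holding because $v_{s,a}$ is a trap. It follows that $a,a_1,\dots,a_m$ are distinct. As $t\le m+1$, they exhaust $\{1,\dots,t\}$. By (B),
$$g(v_{s',b})>g(v_{s,b})\quad\text{for all }b\ne a.\tag{12}$$
In particular $g_i(v_{s',a_i})>g_i(v_{s',a})$ for each $i$, so no $v\in N_{s'}$ satisfies $g(v)<g(v_{s',a})$. The neighbour of $v_{s',a}$ given by (A) cannot be $v_{s,a}$. Thus $v_{s',a}$ is again a trap.

We obtain an infinite branch of traps. Let $b$ be the index $a_1$ from the first step. By (11) and (12), the difference $g_1(v_{s,b})-g_1(v_{s,a})$ is initially nonnegative and strictly increases along the branch. But both vertices converge to the same end, so this difference tends to zero. This is a contradiction. ■

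**Proposition 4.5.** *Let $m\ge5$. With its length metric, $G_m$ is a compact geodesic space, and $w(G_m)=h(G_m)=m$.*

*Proof.* In the cell of $s$, the two child cells are joined through $q_s$, and every other vertex of $N_s$ is joined to a child cell. The diameters of cells tend to zero. By induction from deep levels, any two points of a cell can be joined within it by a chain with arbitrarily short steps. Being compact, every cell is connected.

The ends have zero one-dimensional Hausdorff measure. The edges in a cell of level $j$ have total length at most $\frac{12}{5}\,12^{-j-3}\le\varepsilon_{j+1}$. A compact connected set of finite one-dimensional measure is connected by rectifiable arcs [1, Section 4.4], and their lengths do not exceed that measure. Hence cells of level $j$ have diameter at most $\varepsilon_{j+1}$ in the length metric of $G_m$. This metric therefore induces the original topology and makes $G_m$ compact and geodesic. Proposition 4.2 gives $h(G_m)\ge m$.

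Suppose that uncountably many points are accessible from disjoint open sets $V_1,\dots,V_{m+1}$. By Proposition 2.2 (i), uncountably many of them are ends. For some $\rho>0$, uncountably many of these ends have all their access paths of diameter greater than $\rho$. Choose two whose longest common initial word $s$ is nonempty and has a cell of diameter less than $\rho$. Put $i=i(|s|)$.

The access paths leave the two child cells and the cell of $s$. By (9), each of the sets
$$N_s\setminus\{p_{s,i}\},\qquad N_s\setminus\{o_s\},\qquad N_s\setminus\{q_s\}$$
therefore meets every $V_a$. Each has $m+1$ points, so its points lie in pairwise different sets $V_a$. Any two points of $N_s$ belong together to one of the three sets. Thus the $m+2$ points of $N_s$ lie in pairwise different sets $V_a$, which is impossible.

So $w(G_m)\le m$. Theorem 3.4 now gives $m\le h(G_m)\le\max\{w(G_m),4\}\le m$, and both equalities follow because $m\ge5$. ■

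## 5. Criteria in terms of subsystems

**5.1. Main criterion.** Theorems 3.4 and 4.3 and Propositions 4.4 and 4.5 combine into the following statement.

**Theorem 5.1.** *Let $X$ be a proper geodesic space.*

(i) *$h(X)$ is finite if and only if $w(X)$ is finite.*

(ii) *If $w(X)\ge4$, then $w(X)-2\le h(X)\le w(X)$.*

(iii) *If $w(X)\le3$, then $h(X)\le\max\{w(X)+1,2\}$.*

*For each finite value $w(X)\ge5$, both bounds in* (ii) *are attained by compact geodesic spaces. Every integer $k\ge2$ is the Helly number of a compact geodesic space.*

**Corollary 5.2.**

(i) *If $X$ is locally compact and homeomorphic to a subset of a second countable surface, then $h(X)\le3$.*

(ii) *If $A$ is a closed subset of a proper geodesic space $X$, then $h(A)\le\max\{h(X)+2,4\}$.*

(iii) *Let $X$ be proper and geodesic, and let $t\ge6$. If no finite graph topologically embedded in $X$ has the complete graph $K_t$ as a minor, then $h(X)\le t-2$.*

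*Proof.* Assertions (i) and (ii) follow from Proposition 2.2 and Theorems 3.4 and 4.3. For (iii), join the root of each tree of $D_{t-1}$ to $t-1$ fixed ends. The union is a finite topological graph with a $K_{t-1,t-1}$ minor. Contracting a matching of $t-2$ edges in this minor gives $K_t$. By Proposition 4.1, $w(X)\le t-2$, and Theorem 3.4 applies. ■

Three pairwise independent linear functions on $\mathbb R^2$ with zero sum show that $h(\mathbb R^2)=3$, while $w(\mathbb R^2)=2$. Thus the inequality $h(X)\le w(X)$ can fail for small Wada numbers. For $n\ge3$, Proposition 2.2 (iv) gives $h(\mathbb R^n)=\infty$.

**5.2. Error bound criterion.** We return to a general normed space $Y$, cone $C$ and set $\Lambda$. For nonempty $J\subset\Lambda$, let ${}^-|\nabla f|_J$ denote the lower slope for the larger cone $\{y\mid\lambda(y)\ge0\ \forall\lambda\in J\}$. It is given by (2) with $J$ in place of $\Lambda$.

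Fix $\bar x\in X$, and put $\bar y=f(\bar x)$ and $S=\{x\mid\bar y-f(x)\in C\}$. The error bound modulus used in [3] is
$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ x\notin S}\frac{d(\bar y-f(x),C)}{d(x,S)}.$$

**Theorem 5.3.** *Let $X$ be locally compact with $w(X)<\infty$, and let $k\ge h(X)$ be an integer, for instance $k=\max\{w(X),4\}$. Let $f:X\to Y$ be continuous. Then, for every open $U\subset X$,*
$$\inf_{x\in U}{}^-|\nabla f|(x)=\inf_{x\in U}\ \inf_{1\le|J|\le k}{}^-|\nabla f|_J(x).\tag{13}$$
*Moreover,*
$$\operatorname{Er}f(\bar x)\ge\liminf_{x\to\bar x,\ x\notin S}\ \inf_{1\le|J|\le k}{}^-|\nabla f|_J(x).\tag{14}$$

*Proof.* The inequality $\le$ in (13) is clear. Let $\sigma>0$ be less than its right-hand side. Take $x\in U$ and an open ball about $x$, of radius $\rho$, with compact closure in $U$. By (3), we have ${}^-|\nabla f|_J>\sigma$ on $U$ for every finite nonempty $J$. Proposition 2.3 gives a $1$-Lipschitz path on $[0,\rho]$ that starts at $x$, stays in the closure of the ball and satisfies the condition in (4) for all $\lambda\in J$.

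The $1$-Lipschitz paths on $[0,\rho]$ starting at $x$ in this closure form a compact set, and each $\lambda$ imposes a closed condition. Hence one path satisfies (4) for all of $\Lambda$. Thus ${}^-|\nabla f|(x)\ge\sigma$, which proves (13).

Now let $\sigma>0$ be less than the right-hand side of (14). For small $\delta$, the open set $\Omega=\{x\notin S\mid d(x,\bar x)<\delta\}$ has compact closure, and (13) gives ${}^-|\nabla f|>\sigma$ on it. Take $x\in\Omega$ and a path $\gamma:[0,T]\to\operatorname{cl}\Omega$ from Proposition 2.3. By (1) and (4),
$$f(x)-f(\gamma(\tau))+\sigma\tau\mathbb B\subset C.$$
Consequently $\gamma(\tau)\in S$ whenever $\sigma\tau>d(\bar y-f(x),C)$. Since $\gamma([0,T))\subset\Omega$, we get $\sigma T\le d(\bar y-f(x),C)$. For $x$ close to $\bar x$, this gives $d(\gamma(T),\bar x)<\delta$, so $\gamma(T)\in S$. Therefore $\sigma d(x,S)\le d(\bar y-f(x),C)$, and (14) follows. ■

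## 6. Conclusion

On a proper geodesic space, lower slope bounds for continuous functions on open sets can be checked on subsystems of bounded size exactly when the Wada number is finite. In that case, error bounds for any closed convex ordering cone with nonempty interior can be certified by cones with a bounded number of facets, with no loss in the slope constant.

When $4\le w(X)<\infty$, the Helly number is one of three consecutive integers, and the examples show that $w(X)$ alone does not determine it. We have not found a finer invariant that gives its exact value. Nor have we decided whether $w(X)=3$ and $h(X)=4$ can occur together.
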